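\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}

\title{\LARGE \bf
Unbounded Fixed Point Sets for Nonexpansive Maps\\ with Surjective Displacement
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{Id}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MIN}{{\small \textsf{MIN}}\xspace}
\newcommand{\MAX}{{\small \textsf{MAX}}\xspace}
\newcommand{\Hnorm}[1]{\| #1 \|_{\text{H}}}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\range}{rg}
\DeclareMathOperator{\FP}{FP}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
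\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
If $T$ is a nonexpansive self-map of a finite-dimensional normed space and $\id - T$ is onto, then the fixed points of $T$ form a bounded set.
This is part of the result on which Hochart based his ergodicity criterion for zero-sum games.
It remains true in Hilbert spaces, and Lins asked what happens in other Banach spaces.
We prove it for every uniformly G\^ateaux differentiable norm, and we disprove it for norms on $\ell_2$ that are uniformly convex, real analytic away from the origin, and arbitrarily close to the Hilbert norm.
We also show that it fails in every infinite-dimensional Banach space under a suitable equivalent norm.
As an application, we describe a game with countably many states and actions, and payments in $\{0,1\}$, whose ergodic equation has a bounded solution for every bounded state-dependent perturbation of the payments, although its set of biases is unbounded modulo constants.
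\end{abstract}

\section{INTRODUCTION}

A zero-sum stochastic game with Shapley operator $T$ is called {\em ergodic} when the equation
\begin{equation}
  \label{eq:ergodic}
  g + T(u) = \lambda e + u
\end{equation}
has a solution $(\lambda,u)$ for every state-dependent perturbation $g$ of the payments.
Here $e$ is the vector of ones, $\lambda$ is the mean payoff of the perturbed game, and $u$ is a {\em bias}.
With finitely many states, ergodicity is equivalent to the boundedness, modulo constants, of all the slice spaces $\{x \mid \alpha e + x \leq T(x) \leq \beta e + x\}$.
Sufficiency is found in~\cite{GG04}, necessity is due to Hochart~\cite{Hoc16,Hoc19}, and a combinatorial form of the condition is given in~\cite{AGH20}.

Necessity rests on a property of finite-dimensional normed spaces: the inverse of an accretive map is locally bounded in the interior of its domain~\cite[Prop.~2]{Hoc16}.
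Consequently, if $T$ is nonexpansive and has {\em surjective displacement}, meaning that $\id - T$ is onto, then all the sets $\Sl_\alpha = \{x \mid \|x - T(x)\| \leq \alpha\}$ are bounded~\cite[Cor.~4]{Hoc16}.

Our question is how much of this survives in infinite dimension.
Lins gave a map on $\ell_2$ with surjective displacement for which $\Sl_2$ is unbounded~\cite[Ex.~3.11]{Lin21}.
In a Hilbert space, however, $\Sl_\alpha$ must still be bounded for small $\alpha$, by Rockafellar's theorem on monotone operators~\cite{Roc69}.
In particular, surjective displacement forces the fixed point set of each map $g+T$ to be bounded.
Lins left open whether this holds in Banach spaces other than Hilbert spaces (see Th.~3.7 and the end of Sec.~3 in~\cite{Lin21}).

We answer this question with a positive result and two constructions.
We first extend Hochart's proposition to Banach spaces with a uniformly G\^ateaux differentiable norm (Theorem~\ref{thm:smooth}).
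Our main result, Theorem~\ref{thm:main}, shows that the uniformity cannot be dropped.
For norms on $\ell_2$ that are real analytic away from $0$, uniformly convex and almost Hilbertian, it provides a nonexpansive retraction onto an unbounded box with surjective displacement.
Next, we show that every infinite-dimensional Banach space carries a counterexample after a renorming, for which neither smoothness nor closeness is claimed.
Thus, as a statement about all equivalent norms, Hochart's proposition holds exactly in finite dimension (Corollary~\ref{coro:dimension}).
A short nonseparable example also marks a limit of his generic uniqueness theorem.
Finally, we realize the second construction as a game with countable state and action spaces (Theorem~\ref{thm:game}).

\section{LOCAL BOUNDEDNESS OF COACCRETIVE MAPS}

\subsection{Definitions}

Let $(\X,\|\cdot\|)$ be a real Banach space, with dual $\X^*$ and open balls $B(x,r)$.
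We write $\N = \{1,2,\dots\}$ and $t^+ = \max(t,0)$.
In sequence spaces, $e_n$ is the $n$th coordinate vector.

A set-valued map $A: \X \rightrightarrows \X$ is {\em accretive} if, whenever $g \in A(x)$, $h \in A(y)$ and $x \neq y$, some $\psi \in \X^*$ of norm one satisfies
\begin{equation}
  \label{eq:accretive}
  \pair{x-y}{\psi} = \|x-y\| \enspace , \quad \pair{g-h}{\psi} \geq 0 \enspace .
\end{equation}
Its inverse $A^{-1}$, whose domain is the range $\range(A)$, is then called {\em coaccretive}.
It is {\em locally bounded} at $g$ if it sends some neighborhood of $g$ to a bounded set.

If $T: \X \to \X$ is nonexpansive, that is, $1$-Lipschitz, then $\id - T$ is accretive: for this map, the equality in~\eqref{eq:accretive} implies the inequality.
As in~\cite{Hoc16}, we let $\FP := (\id - T)^{-1}$, so that $\FP(g)$ is the fixed point set of $g+T$.

The norm is {\em uniformly G\^ateaux differentiable} if, for each $h \in \X$, the quantity
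\[
  \rho_h(t) := \sup_{\|z\|=1} \big( \|z+th\| + \|z-th\| - 2 \big)
\]
is $o(t)$ as $t \downarrow 0$.
Uniformly smooth norms, such as that of $L^p$ for $1<p<\infty$, have this property.
Moreover, every separable Banach space admits an equivalent norm that has it~\cite[Sec.~II.6]{DGZ93}.

\subsection{A Smoothness Condition}

The next theorem restricts the form that a counterexample can take.
The use of Baire's theorem in such questions is classical; see~\cite{Roc69,FHK72} for the local boundedness of monotone and accretive maps.

\begin{theorem}
  \label{thm:smooth}
  Let $A$ be an accretive map on a Banach space $\X$, and let $\Omega$ be the interior of $\range(A)$.
  \begin{enumerate}
    \item The map $A^{-1}$ is locally bounded on a dense open subset of $\Omega$.
    \item If the norm is uniformly G\^ateaux differentiable, then $A^{-1}$ is locally bounded at every point of $\Omega$.
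  \end{enumerate}
\end{theorem}

\begin{proof}
  For $M \in \N$, let $E_M := \bigcup_{\|y\| \leq M} A(y)$.
  Let $U \subset \Omega$ be an open ball.
  The sets $E_M$ cover $U$, so by Baire's theorem the closure of some $E_M$ contains a ball $B(g_0,3r) \subset U$.

  (i) Since $U$ is arbitrary, it suffices to bound $A^{-1}$ on $B(g_0,r)$.
  Suppose that $g \in A(x) \cap B(g_0,r)$ and $\|x\| > M$, and put $z = x/\|x\|$.
  Choose $y$ and $h \in A(y)$ with $\|y\| \leq M$ and $\|h-g-2rz\| \leq r$.
  The functional $\psi$ of~\eqref{eq:accretive} satisfies $2r\pair{z}{\psi} \leq r$.
  Therefore
  \[
    \|x\| - M \leq \pair{x-y}{\psi} \leq \tfrac12 \|x\| + M \enspace ,
  \]
  which gives $\|x\| \leq 4M$.

  (ii) After adding a constant to $A$, we may assume that the point in question is $0$, and we take $U$ centered at $0$.
  Suppose that $g_n \in A(x_n)$ for $n \geq 1$, with $g_n \to 0$ and $\|x_n\| \to \infty$.
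  Put $z_n = x_n/\|x_n\|$.
  Call a sequence $(\psi_n)$ in the unit ball of $\X^*$ {\em admissible} if $\pair{z_n}{\psi_n} \to 1$.

  If $h_n \in A(y_n)$ and $(y_n)$ is bounded, then some admissible sequence satisfies
  \begin{equation}
    \label{eq:admissible}
    \limsup_n \, \pair{h_n}{\psi_n} \leq 0 \enspace .
  \end{equation}
  Indeed, for large $n$, \eqref{eq:accretive} provides $\psi_n$ with $\pair{h_n}{\psi_n} \leq \|g_n\|$ and $\pair{x_n}{\psi_n} \geq \|x_n\| - 2\|y_n\|$.

  If $(\varphi_n)$ and $(\psi_n)$ are admissible, $h \in \X$ and $t>0$, then
  \begin{align*}
    t \pair{h}{\varphi_n - \psi_n}
    &= \pair{z_n+th}{\varphi_n} + \pair{z_n-th}{\psi_n} \\
    &\quad - \pair{z_n}{\varphi_n+\psi_n}
    \leq \rho_h(t) + o(1)
  \end{align*}
  as $n \to \infty$.
  Dividing by $t$, letting $n \to \infty$ and then $t \downarrow 0$, and doing the same with $-h$, we see that $\varphi_n - \psi_n \to 0$ in the weak$^*$ topology.
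  Now apply~\eqref{eq:admissible} to the constant sequences $h_n = h$ and $h_n = -h$, where $h \in U$.
  It follows that every admissible sequence is weak$^*$ null.

  Finally, choose $h_n \in E_M$ with $\|h_n - g_0 - 2rz_n\| \leq r$.
  For every admissible sequence,
  \[
    \pair{h_n}{\psi_n} \geq \pair{g_0}{\psi_n} + 2r \pair{z_n}{\psi_n} - r \longrightarrow r \enspace .
  \]
  This contradicts~\eqref{eq:admissible}.
\end{proof}

Taking $A = \id - T$, we obtain the positive part of the answer to the question of Lins.

\begin{corollary}
  \label{coro:smooth}
  Let $T$ be a nonexpansive self-map of a Banach space, with surjective displacement.
  Then $\FP(g)$ is bounded for all $g$ in a dense open set, and for all $g$ if the norm is uniformly G\^ateaux differentiable.
\end{corollary}

\section{FIXED POINT SETS OF NONEXPANSIVE MAPS}

\subsection{An Almost Hilbertian Counterexample}

Let $\|\cdot\|_2$ be the usual norm of $\ell_2$, and consider the unbounded box
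\[
  K := \{ x \in \ell_2 \mid |x_n| \leq n \text{ for all } n \in \N \} \enspace .
\]

\begin{theorem}
  \label{thm:main}
  For every $\eps \in (0,1]$, there are a norm $\|\cdot\|$ on $\ell_2$ and a map $T: \ell_2 \to \ell_2$ such that:
  \begin{enumerate}
    \item $\|x\|_2 \leq \|x\| \leq (1+\eps)\|x\|_2$ for all $x$;
    \item $\|\cdot\|$ is uniformly convex, and real analytic on $\ell_2 \setminus \{0\}$;
    \item $T$ is a $\|\cdot\|$-nonexpansive retraction onto $K$, so that its fixed point set is $K$;
    \item $g+T$ has a fixed point for every $g \in \ell_2$.
  \end{enumerate}
\end{theorem}

The starting point is the retraction $P$ onto $K$ that truncates the $n$th coordinate to $[-n,n]$.
The range of $\id - P$ contains only finitely supported sequences.
To absorb the tail of an arbitrary $g$, we shall move $P(x)$ toward the origin by an amount that vanishes on $K$.
This amount varies with $x$, so we need a norm that leaves enough slack to pay for its variation.

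Set $d_n := 2^{-n}/n$ and $t_n := 4^{-n} d_n / 3$, and define
\begin{align*}
  q(v) &:= \Big( \sum_{n \geq 1} t_n^2 v_n^2 \Big)^{1/2} \enspace , \\
  p(v) &:= \sum_{n \geq 1} 2^{-n} \sqrt{v_n^2 + q(v)^2} \enspace , \\
  \|v\| &:= \|v\|_2 + \eps \, q(v) + \eps \, p(v) \enspace .
\end{align*}
The functions $\|\cdot\|_2$ and $q$, as well as each term of $p$, are norms.
They are all {\em monotone}, in the sense that they are nondecreasing functions of $(|v_n|)_n$.

\begin{lemma}
  \label{lem:norm}
  The norm $\|\cdot\|$ has properties (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
  We have $q(v) \leq \|v\|_2/24$ and, by the Cauchy-Schwarz inequality, $p(v) \leq \|v\|_2/\sqrt{3} + q(v)$.
  Thus $p+q \leq \|\cdot\|_2$, which proves (i).

  Suppose that $\|x^k\| = \|y^k\| = 1$ and $\|x^k+y^k\| \to 2$.
  Put $a_k = \|x^k\|_2$ and $b_k = \|y^k\|_2$; these numbers lie in $[1/2,1]$.
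  The triangle inequality for $p+q$ gives $a_k + b_k - \|x^k+y^k\|_2 \to 0$.
  Since $\|\cdot\|_2$ is a Hilbert norm, $x^k/a_k - y^k/b_k \to 0$.
  Comparing the $\|\cdot\|$-norms of these two vectors yields $1/a_k - 1/b_k \to 0$, hence $x^k - y^k \to 0$.
  So $\|\cdot\|$ is uniformly convex.

  Fix $v \neq 0$, and extend $q^2$ to the complexification of $\ell_2$ as the polynomial $Q(z) = \sum_n t_n^2 z_n^2$.
  For $z$ in a small complex ball around $v$, we have
  \[
    \operatorname{Re} \big( z_n^2 + Q(z) \big) \geq \operatorname{Re} Q(z) - \|z-v\|_2^2 \geq q(v)^2/2
  \]
  for all $n$.
  The principal square roots of $z_n^2+Q(z)$ are therefore holomorphic on this ball, and they are bounded uniformly in $n$.
  The series defining $p$ converges uniformly there, so $p$ is analytic near $v$.
  The norms $q$ and $\|\cdot\|_2$ are analytic near $v$ too.
\end{proof}

Let $D$ be the diagonal operator $(Dv)_n = d_n v_n$.
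By the choice of $d_n$,
\begin{equation}
  \label{eq:DK}
  q(Dx) \leq 1 \quad \text{and} \quad \|Dx\| \leq 2 \enspace , \quad x \in K \enspace .
\end{equation}
The required slack comes from the following inequality.

\begin{lemma}
  \label{lem:slack}
  Let $s \in [0,1]$, and let $u,w \in \ell_2$ satisfy $u_n w_n \geq 0$ for all $n$.
  Then
  \[
    \|u - s^2 Du\| \leq \|u+w\| - \eps \, s \, q(w) \enspace .
  \]
\end{lemma}

\begin{proof}
  We first show that
  \begin{equation}
    \label{eq:drop}
    p(u - Du) \leq p(u) - q(u) \enspace .
  \end{equation}
  We may assume that $u \neq 0$.
  Since $\sum_n 4^{-n} < 1$, some index $n$ satisfies $t_n |u_n| \geq 2^{-n} q(u)$.
  In particular, $|u_n| \geq q(u)$.
  No term of $p$ increases when $u$ is replaced by $u-Du$.
  In the $n$th term, the quantity under the square root is initially at most $2u_n^2$, and it decreases by at least $d_n u_n^2$.
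  So this term decreases by at least
  \[
    2^{-n} \frac{d_n u_n^2}{2\sqrt{2}\,|u_n|}
    \geq \frac{2^{-n} d_n |u_n|}{3}
    = 2^n t_n |u_n| \geq q(u) \enspace ,
  \]
  which proves~\eqref{eq:drop}.

  By~\eqref{eq:drop} and monotonicity, $\|u-Du\| \leq \|u\| - \eps q(u)$.
  Convexity then gives
  \[
    \|u - s^2 Du\| \leq \|u\| - \eps s^2 q(u) \enspace .
  \]
  Since $|u_n| \leq |u_n+w_n|$ for all $n$, monotonicity also gives
  \[
    \|u\| \leq \|u+w\| - \eps \big( q(u+w) - q(u) \big) \enspace .
  \]
  It remains to check that $(1-s^2) q(u) + s \, q(w) \leq q(u+w)$.
  This follows from the Cauchy-Schwarz inequality, because $(1-s^2)^2 + s^2 \leq 1$ and $q(u)^2 + q(w)^2 \leq q(u+w)^2$.
\end{proof}

For $a \geq 0$, let $R(y,a) := (1 - a/\|y\|)^+ y$, with $R(0,a) := 0$.
This map moves $y$ toward the origin by the distance $a$, stopping if the origin is reached.
We need the following elementary fact, valid for any norm.

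\begin{lemma}
  \label{lem:shrink}
  $\|R(y,a) - R(y',a')\| \leq \|y-y'\| + |a-a'|$.
\end{lemma}

\begin{proof}
  The map $R(y,\cdot)$ is clearly $1$-Lipschitz, so we may assume that $a=a'$ and $\|y\| \geq \|y'\|$.
  If $\|y'\| \leq a$, the left-hand side is $(\|y\|-a)^+ \leq \|y\| - \|y'\|$.
  Otherwise, put $\alpha = 1 - a/\|y\|$ and $\alpha' = 1 - a/\|y'\|$.
  Then $0 < \alpha' \leq \alpha \leq 1$ and $(\alpha-\alpha')\|y'\| = (1-\alpha)(\|y\|-\|y'\|)$.
  Hence
  \[
    \|\alpha y - \alpha' y'\| \leq \alpha \|y-y'\| + (\alpha-\alpha')\|y'\| \leq \|y-y'\| .
  \]
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
  Define
  \begin{align*}
    \sigma(x) &:= \min \big\{ 1, \tfrac{\eps}{6} \, q(x - P(x)) \big\} \enspace , \\
    F(x) &:= P(x) - \sigma(x)^2 D P(x) \enspace , \\
    T(x) &:= R \big( F(x), \sigma(x)^2 \big) \enspace .
  \end{align*}
  For all $x$ and $n$, we have
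  \begin{equation}
    \label{eq:coordinates}
    |F(x)_n| \leq \min \{ n, |x_n| \} \enspace .
  \end{equation}
  So $T$ takes its values in $K$.
  Since $\sigma$ vanishes on $K$, the map $T$ is a retraction onto $K$.

  {\em Nonexpansiveness.}
  Take $x,y \in \ell_2$ with $\sigma(x) \geq \sigma(y)$, and put
  \[
    u = P(x)-P(y) \enspace , \quad w = x-y-u \enspace .
  \]
  The $n$th coordinates of $P(x)$ and of $x-P(x)$ are nondecreasing functions of $x_n$, so $u_n w_n \geq 0$.
  Let $s = \sigma(x)$ and $\Delta = \sigma(x)^2 - \sigma(y)^2$.
  Since $\sigma(x)-\sigma(y) \leq \eps q(w)/6$, we have $3\Delta \leq \eps s \, q(w)$.
  Moreover,
  \[
    F(x) - F(y) = u - s^2 Du - \Delta \, DP(y) \enspace .
  \]
  By Lemma~\ref{lem:slack} and~\eqref{eq:DK}, the norm of this vector is at most $\|x-y\| - 3\Delta + 2\Delta$.
  Thus
  \[
    \|F(x)-F(y)\| + |\sigma(x)^2 - \sigma(y)^2| \leq \|x-y\| \enspace .
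  \]
  Hence $F$ is nonexpansive, and so is $T$ by Lemma~\ref{lem:shrink}.

  {\em Surjectivity.}
  Since $T(0)=0$, it suffices to consider $g \neq 0$.
  For $\beta \in [0,1)$, let $x^\beta$ be the fixed point of the contraction $g + \beta F$.
  It depends continuously on $\beta$, because
  \[
    (1-\beta') \|x^\beta - x^{\beta'}\| \leq |\beta-\beta'| \, \|F(x^\beta)\| \enspace .
  \]
  Put $r^\beta = (1-\beta) F(x^\beta)$, and consider the continuous function
  \[
    \phi(\beta) := \|r^\beta\| - \sigma(x^\beta)^2 \enspace .
  \]
  If $\phi(0) \leq 0$, then $T(g)=0$, and $g$ is a fixed point of $g+T$.
  If $\phi(\beta)=0$ for some $\beta$, then $T(x^\beta) = \beta F(x^\beta)$, and $x^\beta$ is a fixed point of $g+T$.
  By the intermediate value theorem, it is enough to show that $\phi(\beta)<0$ for $\beta$ close to $1$.

  From $g = x^\beta - \beta F(x^\beta)$ and~\eqref{eq:coordinates}, we get
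  \[
    |r^\beta_n| \leq \min \{ (1-\beta) n, |g_n| \} \enspace .
  \]
  By dominated convergence, $r^\beta \to 0$ in $\ell_2$ as $\beta \to 1$.
  On the other hand,
  \[
    g - r^\beta = x^\beta - P(x^\beta) + \sigma(x^\beta)^2 DP(x^\beta) \enspace .
  \]
  Whenever $\sigma(x^\beta)<1$, this identity and~\eqref{eq:DK} imply
  \[
    q(g - r^\beta) \leq \tfrac{6}{\eps} \, \sigma(x^\beta) + \sigma(x^\beta)^2 \enspace .
  \]
  The left-hand side tends to $q(g)>0$.
  Hence $\liminf_{\beta \to 1} \sigma(x^\beta) > 0$, and $\phi(\beta)<0$ near $1$, as required.
\end{proof}

\begin{remark}
  The lack of uniformity required by Theorem~\ref{thm:smooth} can be seen directly.
  Since $(p+q)(e_n) \to 0$,
  \[
    \lim_{n \to \infty} \|e_n + t e_1\| = \sqrt{1+t^2} + \eps |t| \, (p+q)(e_1) \enspace .
  \]
  For $n \geq 2$, the functions of $t$ on the left are analytic, but their limit has a corner at $0$.
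\end{remark}

\subsection{A Characterization of Finite Dimension}

If the new norm is only required to be equivalent to the given one, there is a counterexample in every infinite-dimensional Banach space.

\begin{theorem}
  \label{thm:renorming}
  Every infinite-dimensional Banach space has an equivalent norm for which there are nonexpansive self-maps $T_1$ and $T_0$ such that:
  \begin{enumerate}
    \item $\id - T_1$ is onto, and the fixed point set of $T_1$ is unbounded;
    \item $\id - T_0$ is bijective, and its inverse is unbounded on every neighborhood of $0$.
  \end{enumerate}
  The given norm can be kept if there are unit vectors $(z_n)_{n \in \N}$ with $\|z_m - z_n\| = 2$ for all $m \neq n$.
\end{theorem}

We derive this theorem from a lemma which will also serve for games.
Suppose that we are given unit vectors $z_n \in \X$ and $1$-Lipschitz functions $\mu_n: \X \to \R$, for $n \in \N$, such that
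\begin{equation}
  \label{eq:mu}
  \begin{gathered}
    \mu_n(0) = 0 \enspace , \quad \mu_n(x + t z_n) = \mu_n(x) + t \enspace , \\
    \mu_m(x) + \mu_n(x) \leq 0 \quad (m \neq n) \enspace ,
  \end{gathered}
\end{equation}
for all $x \in \X$ and $t \in \R$.
The sets $C_n := \{ x \mid \mu_n(x) > 0 \}$ are then disjoint.
For $c \in \{0,1\}$ and $t \geq 0$, put $\theta_n^c(t) := \min \{ t, \, c + (1-1/n) t \}$, and define
\begin{equation}
  \label{eq:star}
  T_c(x) :=
  \begin{cases}
    \theta_n^c(\mu_n(x)) \, z_n & \text{if } x \in C_n \enspace , \\
    0 & \text{if } x \notin \bigcup_n C_n \enspace .
  \end{cases}
\end{equation}

\begin{lemma}
  \label{lem:star}
  The maps $T_0$ and $T_1$ are nonexpansive and have surjective displacement.
  The map $T_1$ fixes every point $n z_n$.
  The map $\id - T_0$ is injective and sends $\sqrt{n}\, z_n$ to $z_n/\sqrt{n}$.
\end{lemma}

\begin{proof}
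  The function $\theta_n^c$ is $1$-Lipschitz, and $0 \leq \theta_n^c(t) \leq t$.
  If $x \in C_n$ and $y \in C_m$ with $m \neq n$, then
  \begin{align*}
    \|T_c(x) - T_c(y)\| &\leq \mu_n(x) + \mu_m(y) \\
    &\leq \mu_n(x) - \mu_n(y) \leq \|x-y\| \enspace .
  \end{align*}
  In every other case, there is an index $n$ such that $T_c$ agrees at both $x$ and $y$ with the nonexpansive map $\theta_n^c(\mu_n(\cdot)^+) z_n$.

  If $g \notin \bigcup_n C_n$, then $g - T_c(g) = g$.
  If $g \in C_n$, let $t = cn + (n-1)\mu_n(g)$ and $x = g + t z_n$.
  Then $\mu_n(x) = n(c+\mu_n(g)) > 0$ and $\theta_n^c(\mu_n(x)) = t$, so that $x - T_c(x) = g$.

  If $x \in C_n$ and $g = x - T_0(x)$, then $\mu_n(g) = \mu_n(x)/n$.
  Hence $g \in C_n$ and $x = g + (n-1)\mu_n(g) z_n$.
  As $\id - T_0$ is the identity outside $\bigcup_n C_n$, it is injective.
  The remaining assertions follow from $\mu_n(t z_n) = t$.
\end{proof}

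We turn to the proof of Theorem~\ref{thm:renorming}.
The renorming in its second step goes back to Kottman~\cite{Kot75}.

\begin{proof}
  Suppose first that the unit vectors $z_n$ are at mutual distance $2$.
  Take for $\mu_n$ the negative of the Busemann function of the ray through $z_n$:
  \[
    \mu_n(x) := \lim_{t \to \infty} \big( t - \|t z_n - x\| \big) \enspace .
  \]
  The limit exists, since the expression is nondecreasing in $t$ and at most $\|x\|$.
  The function $\mu_n$ is $1$-Lipschitz and satisfies the two equalities in~\eqref{eq:mu}.
  The inequality follows from $\|t z_m - x\| + \|t z_n - x\| \geq 2t$.
  Lemma~\ref{lem:star} now gives (i) and (ii).

  In general, $\X$ contains a normalized basic sequence $(z_n)$, see~\cite[Th.~1.a.5]{LT77}.
  By the Hahn-Banach theorem, its coordinate functionals extend to a bounded sequence $(f_n)$ in $\X^*$.
  For the equivalent norm
  \[
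    \max \Big\{ \|x\| , \ \sup_{m \neq n} \big( |f_m(x)| + |f_n(x)| \big) \Big\} \enspace ,
  \]
  the $z_n$ are unit vectors at mutual distance $2$, and the first step applies.
\end{proof}

\begin{corollary}
  \label{coro:dimension}
  For a Banach space $\X$, these three properties are equivalent:
  \begin{enumerate}
    \item $\X$ has finite dimension;
    \item for every equivalent norm, every coaccretive map is locally bounded in the interior of its domain;
    \item for every equivalent norm, every nonexpansive self-map of $\X$ with surjective displacement has a bounded fixed point set.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The implication (i)$\Rightarrow$(ii) is~\cite[Prop.~2]{Hoc16}.
  Applying (ii) to $\FP$ gives (iii), and (iii)$\Rightarrow$(i) follows from Theorem~\ref{thm:renorming}.
\end{proof}

\begin{example}[{\em classical spaces}]
  Unit vectors at mutual distance $2$ are given by $z_n = e_n$ in $\ell_1$, and by $z_n = e_n - (e_1 + \dots + e_{n-1})$ in $c_0$.
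  So the question of Lins has a negative answer in every Banach space containing one of these isometrically.
  This covers $\ell_\infty$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ with their usual norms.
  By Corollary~\ref{coro:smooth}, the answer for $\ell_p$ and $L^p[0,1]$ is therefore positive exactly when $1<p<\infty$.
  On any separable infinite-dimensional Banach space, both answers occur among the equivalent norms.
\end{example}

\subsection{A Limit to Generic Uniqueness}

In finite dimension, surjective displacement also implies that $\FP(g)$ is a singleton for all $g$ in a residual set~\cite[Sec.~III-B]{Hoc16}.
The same is true in Hilbert spaces~\cite[Rem.~3.9]{Lin21}.
By Corollary~\ref{coro:smooth}, generic boundedness of $\FP(g)$ extends to all Banach spaces.
Generic uniqueness does not.

\begin{example}
  Let $\omega_1$ be the first uncountable ordinal, and let $\X$ be the nonseparable space $c_0(\omega_1)$ with the sup-norm.
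  For $\gamma < \omega_1$, let $\Pi_\gamma$ be the projection that sets to zero the coordinates of index less than $\gamma$.
  Define
  \[
    T(x)_\gamma := \big( 1 - \|\Pi_\gamma x - e_\gamma\| \big)^+ \enspace .
  \]
  Each coordinate of $T$ is $1$-Lipschitz, and $0 \leq T(x)_\gamma \leq \min\{1,|x_\gamma|\}$.
  So $T$ is a nonexpansive self-map of $\X$, and all its sets $\Sl_\alpha$ are bounded.

  Any $g \in \X$ has countable support, so $\Pi_\gamma g = 0$ for all sufficiently large $\gamma < \omega_1$.
  For such a $\gamma$, let $x = g + e_\gamma$.
  Then $T(x)_\gamma = 1$.
  For $\delta \neq \gamma$, the coordinate of $\Pi_\delta x - e_\delta$ of index $\max\{\gamma,\delta\}$ is $\pm 1$, so $T(x)_\delta = 0$.
  Thus $x - T(x) = g$.
  Every map $g+T$ therefore has uncountably many fixed points.
\end{example}

\section{APPLICATION TO GAMES WITH COUNTABLE STATE SPACE}

\subsection{A Veto Game}

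For a game with state space $\N$ and bounded payments, the Shapley operator acts on $\ell_\infty$.
We call the game {\em ergodic} if~\eqref{eq:ergodic} has a solution $(\lambda,u) \in \R \times \ell_\infty$ for every $g \in \ell_\infty$.
Biases are measured in Hilbert's seminorm $\Hnorm{x} := \sup_i x_i - \inf_i x_i$, which makes $\ell_\infty / \R e$ a Banach space.

Given $c \in \{0,1\}$, let $\Gamma_c$ be the following game with perfect information.
In state $i$, Player \MIN vetoes a state $k$.
If $k \neq i$, the veto is free and is always upheld.
If $k=i$, he pays $c$ to Player \MAX, and the veto is upheld with probability $1/i$.
Knowing $k$, Player \MAX names two states $j \neq k$ and $j'$, the second one being unrestricted.
The play moves to $j$ if the veto is upheld, and to $j'$ otherwise.

Write $m(x) := \sup_j x_j$ and $m_k(x) := \sup_{j \neq k} x_j$.
The $i$th coordinate of the Shapley operator $T$ of $\Gamma_c$, evaluated at $x$, is
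\begin{equation}
  \label{eq:veto}
  \min \Big\{ \inf_{k \neq i} m_k(x) , \ c + \tfrac{1}{i} m_i(x) + \big( 1 - \tfrac{1}{i} \big) m(x) \Big\} \enspace .
\end{equation}

\subsection{Ergodicity and the Set of Biases}

The biases of a game lie in a single slice space.
Hence, by~\cite[Th.~9]{Hoc16}, they are bounded in Hilbert's seminorm when the game is ergodic and has finitely many states, whatever the action spaces.
For such games, the bias also depends continuously on $g$ wherever it is unique~\cite[Th.~6]{Hoc16}.
The games $\Gamma_c$ violate both conclusions.

\begin{theorem}
  \label{thm:game}
  The games $\Gamma_0$ and $\Gamma_1$ are ergodic.
  Moreover:
  \begin{enumerate}
    \item every vector $n e_n$ is a bias of the unperturbed game $\Gamma_1$, so its set of biases is unbounded in Hilbert's seminorm;
    \item in $\Gamma_0$, the bounded bias is unique up to an additive constant for every $g \in \ell_\infty$, but it equals $\sqrt{n}\, e_n$ for $g = e_n/\sqrt{n}$.
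  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $z_n$ be the class of $e_n$ in $\X = \ell_\infty/\R e$; it is a unit vector.
  The function $\mu_n(x) := x_n - m_n(x)$ is well defined on $\X$, and
  \[
    \mu_n(x) - \mu_n(y) \leq (x-y)_n - \inf_j \, (x-y)_j \leq \Hnorm{x-y} \enspace .
  \]
  The equalities in~\eqref{eq:mu} are clear.
  The inequality follows from $\mu_n(x) \leq x_n - x_k$ for $k \neq n$.

  If $\mu_n(x) \leq 0$ for all $n$, then $m_k(x) = m(x)$ for all $k$, and~\eqref{eq:veto} gives $T(x) = m(x) e$.
  If $\mu_n(x) > 0$, then $m_k(x) = m(x) = x_n$ for all $k \neq n$, and~\eqref{eq:veto} gives
  \[
    T(x) = m_n(x) \, e + \theta_n^c(\mu_n(x)) \, e_n \enspace .
  \]
  Thus the map induced by $T$ on $\X$ is the map $T_c$ of~\eqref{eq:star}.
  A vector $u$ solves~\eqref{eq:ergodic} for some $\lambda$ exactly when $\id - T_c$ sends the class of $u$ to the class of $g$.
  All the assertions now follow from Lemma~\ref{lem:star}.
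\end{proof}

\begin{remark}
  The vector $T(x)$ is constant outside at most one coordinate.
  So $T$ preserves the space of convergent sequences, and a convergent perturbation has only convergent biases.
  The same conclusions therefore hold for a monotone and additively homogeneous operator on the continuous functions over the compact metric space $\N \cup \{\infty\}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{GG04}
S.~Gaubert and J.~Gunawardena, ``The Perron-Frobenius theorem for homogeneous, monotone functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~356, no.~12, pp.~4931--4950, 2004.

\bibitem{Hoc16}
A.~Hochart, ``An accretive operator approach to ergodic problems for zero-sum games,'' 2016, arXiv:1605.04520.

\bibitem{Hoc19}
A.~Hochart, ``An accretive operator approach to ergodic zero-sum stochastic games,'' \emph{J. Dyn. Games}, vol.~6, 2019, arXiv:1708.05632.

\bibitem{AGH20}
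M.~Akian, S.~Gaubert, and A.~Hochart, ``A game theory approach to the existence and uniqueness of nonlinear Perron-Frobenius eigenvectors,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~40, 2020, arXiv:1812.09871.

\bibitem{Lin21}
B.~Lins, ``Nonexpansive maps with surjective displacement,'' 2021, arXiv:2108.03097.

\bibitem{Roc69}
R.~T. Rockafellar, ``Local boundedness of nonlinear, monotone operators,'' \emph{Michigan Math. J.}, vol.~16, pp.~397--407, 1969.

\bibitem{DGZ93}
R.~Deville, G.~Godefroy, and V.~Zizler, \emph{Smoothness and Renormings in Banach Spaces}. Longman, Harlow, 1993.

\bibitem{FHK72}
P.~M. Fitzpatrick, P.~Hess, and T.~Kato, ``Local boundedness of monotone-type operators,'' \emph{Proc. Japan Acad.}, vol.~48, pp.~275--277, 1972.

\bibitem{Kot75}
C.~A. Kottman, ``Subsets of the unit ball that are separated by more than one,'' \emph{Studia Math.}, vol.~53, pp.~15--27, 1975.

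\bibitem{LT77}
J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces I}. Springer, Berlin, 1977.

\end{thebibliography}

\end{document}
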